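\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\def\Rs{R_{\mathrm{store}}}
\def\Ru{R_{\mathrm{update}}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bU{\mathbf{U}}
\def\bp{\mathbf{p}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\cT{\mathcal{T}}
\def\GG{\mathbb{G}}
\def\EE{\mathbb{E}}
\def\Tc{\mathrm{Tc}}
\def\Aut{\mathrm{Aut}}

\title{Malleable Coding with Additive Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage device can update a compressed document without decoding it by adding a patch to the stored codeword, for example by exclusive-or. This operation includes both reusing a fixed prefix and changing symbols at listed locations. We ask when the codewords can have the entropy rate while the patch has the conditional entropy rate. The question is answered for every finite memoryless source whose old and new versions have equal entropy, allowing all block codes over all finite abelian groups. Both limits are attainable together if and only if, given the G\'acs--K\"orner common part, the minimal sufficient statistics of the two versions are a uniform element of an abelian group and its sum with independent noise. Every other such source incurs a positive rate loss, which we do not compute. The proof rests on a structure theorem for nearly invertible recodings that preserve the correlation between the versions.
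\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} small edit to a document can be described briefly, and the document itself can be stored compactly. It is not clear that the brief description can be applied to the compact representation. Suppose that $X_1^n$ is stored at rate $H(X)$ and then edited into $Y_1^n$. A message of rate $H(Y|X)$ lets the storage device produce a codeword of rate $H(Y)$, provided that the device decodes the old document, edits it, and encodes the result.

Varshney, Kusuma, and Goyal introduced \emph{malleable coding} for devices that do much less \cite{VKG,VKG16}. Their device keeps a fixed prefix and replaces the suffix. They showed that if both versions are stored at entropy, then no more than the G\'acs--K\"orner common information \cite{GK} can be reused, and this is usually zero. Two alternatives are set aside informally in \cite{VKG}. Changing symbols at arbitrary locations may cost too much, because the locations must be sent. Compressing the difference optimally appears to force the device to decode.

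Here we let the device add a \emph{patch} to its contents, in any finite abelian group, and we charge only for the information in the patch. This model contains fixed reuse and the changing of listed symbols. It also escapes the common information barrier, since linear codes turn small edits into cheap patches. The remaining question is whether the conflict between compression and ease of updating disappears altogether, so that the rates $H(Y)$ and $H(Y|X)$ are attained together.

Our main result answers this for all finite memoryless sources with $H(X)=H(Y)$, and so for all memoryless editing that preserves the statistics of the document. Apart from common and private parts, the source must already be uniform with additive noise, letter by letter. In particular, a stationary binary source whose versions are neither identical nor independent can be patched without rate loss only if it is incompressible.

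The converse is the difficult direction. A code may label words with group elements arbitrarily, and it may waste $o(n)$ bits, so the patch need not have any letterwise meaning. We show that translations of the codeword space must nevertheless act on the source by permuting independent factors. Commutativity forces these permutations to have many fixed points, and at a fixed point we recover a group acting on a single letter.

Section~\ref{sec:mot} motivates the model and Section~\ref{sec:prob} defines it. Section~\ref{sec:simple} simplifies the source and records two achievable points. Section~\ref{sec:main} proves the characterization, Theorem~\ref{thm:main}, using a rigidity theorem that is proved in the appendices. Section~\ref{sec:further} draws consequences, Section~\ref{sec:conn} discusses earlier work, and Section~\ref{sec:close} concludes.

\section{Technological Motivations}
\label{sec:mot}

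Stored codewords often lie beneath a layer that the device cannot or should not remove. If a codeword $a$ is encrypted by adding a key stream $k$, then an operation $\phi$ can be applied directly to the ciphertext when $\phi(a+k)=\phi(a)+k$ for all $a$ and $k$. This forces $\phi(a)=a+\phi(0)$, so additive patches are exactly the operations of this kind.

Additive patches also pass through linear erasure codes. Each parity node adds a linear function of the patch to its contents, without reading the other nodes. The cost of updating such linear functions is studied in \cite{PM}.

Finally, consider an editor who sends the locations of the changed symbols, together with the amounts by which they change. This list describes an additive patch, however it is compressed. Our converse therefore applies to in-place symbol changes when the locations are paid for.

\section{Problem Statement}
\label{sec:prob}

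A \emph{source} is a law $p$ on a finite set $\mathcal{X}\times\mathcal{Y}$ with positive marginals. Let $(X_i,Y_i)$ be independent drawings from $p$. Logarithms are binary.

A code of length $n$ consists of a finite abelian group $\GG$, a set $\mathcal{Z}\subseteq\GG$ of patches, two encoders
\[
f:\mathcal{X}^n\to\GG \quad\mbox{and}\quad e:\mathcal{X}^n\times\mathcal{Y}^n\to\mathcal{Z},
\]
and two decoders. The old codeword, the patch, and the new codeword are
\[
A=f(X_1^n),\qquad Z=e(X_1^n,Y_1^n),\qquad B=A+Z .
\]
One decoder estimates $X_1^n$ from $A$, and the other estimates $Y_1^n$ from $B$. The editor sees both versions, and the designer is free to choose $\GG$.

\begin{defn}
A pair $(\Rs,\Ru)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there is a code with both error probabilities at most $\epsilon$ and with
\[
\log|\GG|\le n(\Rs+\epsilon),\qquad \log|\mathcal{Z}|\le n(\Ru+\epsilon).
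\]
\end{defn}

The achievable region is closed. By Fano's inequality it lies in the quadrant $\Rs\ge H(Y)$, $\Ru\ge H(Y|X)$. We want to know when it contains the corner.

\section{Reduced Sources and Two Achievable Points}
\label{sec:simple}

\subsection{Simplification}

Join $x$ to $y$ when $p(x,y)>0$, and let $C$ be the connected component containing $(X,Y)$. This is the G\'acs--K\"orner common part. The conditional laws given $C=c$ are the \emph{components} of the source, and the source is \emph{indecomposable} if there is only one.

Two letters of the same alphabet are \emph{twins} if they induce the same conditional law on the other alphabet. A source without twins is \emph{reduced}. Merging twins gives the minimal sufficient statistics $\bar X$ and $\bar Y$, which form a reduced source with $I(\bar X;\bar Y)=I(X;Y)$. Its components are the \emph{reduced components} of $p$.

An \emph{isomorphism} of sources is a pair of bijections, one for each alphabet, that preserves the joint law. An automorphism of a reduced source is determined by its action on either alphabet.

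\begin{defn}
A source is \emph{additive} if both alphabets can be identified with a finite abelian group so that $X$ is uniform and $Y-X$ is independent of $X$. Equivalently, some abelian group of automorphisms acts regularly (freely and transitively) on both alphabets. The trivial group is allowed.
\end{defn}

A source is \emph{positive} if $p(x,y)>0$ everywhere. A \emph{prime} is a positive reduced source that is nontrivial (has more than one letter) and is not isomorphic to a product of two nontrivial sources. Factors of a positive reduced source are positive and reduced, so every such source is a product of primes.

Let $\cT$ be a tree whose nodes are alternately of $X$-type and $Y$-type. Write $p^{\cT}$ for the Markov random field on $\cT$ in which every edge has law $p$. Write $p^{[\ell]}$ for the law of the two ends of a path with $2\ell+1$ edges. If $p$ is indecomposable and reduced, then the following hold.
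\begin{itemize}
\item[(P1)] Distinct letters at one end of a path induce distinct laws at the other end.
\item[(P2)] The ends become independent as the length grows. In particular, $p^{[\ell]}$ is positive for large $\ell$.
\item[(P3)] The sources $p^{[\ell]}$ and $p$ have the same automorphisms.
\end{itemize}
Property (P2) is the convergence theorem for Markov chains. For the others, let $M$ have entries $p(x,y)/\sqrt{p(x)p(y)}$. A path corresponds to an alternating product of $M$ and $M^{\top}$, which has the same null space as the factor applied first. Also, $M$ is recovered from $(MM^{\top})^{\ell}M$ by taking roots of singular values, and this operation commutes with permutations of rows and columns.

\subsection{Two Achievable Points}

Assume $H(X)=H(Y)$. A fixed reuse code becomes an additive code once its codewords are padded to equal length: the patch is zero on the prefix and arbitrary on the suffix. Keeping the whole old codeword, as in \cite{VKG}, achieves
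\[
(\Rs,\Ru)=\bigl(H(X,Y),\,H(Y|X)\bigr).
\]

Alternatively, embed both alphabets in a finite field and compress both versions by the same linear map, as K\"orner and Marton do \cite{KM}. The patch is then a function of $Y_1^n-X_1^n$, which achieves
\[
(\Rs,\Ru)=\bigl(H(Y),\,H(Y-X)\bigr).
\]

For example, let both versions be Bernoulli$(0.1)$ with $\Pr[X\ne Y]=0.01$. With storage at entropy, fixed reuse needs an update rate of $0.469$. The binary linear code needs $0.081$, and $H(Y|X)=0.073$. The next theorem shows that no code closes the remaining gap entirely.

\section{Main Results}
\label{sec:main}

\begin{thm}
\label{thm:main}
For a source with $H(X)=H(Y)$, the following are equivalent.
\begin{enumerate}
\item The pair $(H(Y),H(Y|X))$ is achievable.
\item The infimum of $\frac1n H\bigl(g(Y_1^n)-f(X_1^n)\bigr)$ equals $H(Y|X)$. The infimum is over all $n$, all abelian groups $\GG$, and all injective maps $f:\mathcal{X}^n\to\GG$ and $g:\mathcal{Y}^n\to\GG$.
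\item Every reduced component of the source is additive.
\end{enumerate}
\end{thm}

Before giving the proof, we fix notation and state the tools that it uses.

\subsection{Nearly Memoryless Words}

All random variables below take finitely many values and depend on $n$, which tends to infinity along some sequence. A \emph{word} $\bU$ has $N=\Theta(n)$ \emph{slots}, with letters $U_u$ in alphabets of bounded size. We write $\bU\approx\bU'$ if the expected Hamming distance is $o(n)$. By Fano's inequality, this implies $H(\bU|\bU')=o(n)$. The total correlation of $V_1,\dots,V_k$ is $\Tc=\sum_iH(V_i)-H(V_1,\dots,V_k)$.

Let $\mu$ be a product law on the slots, possibly depending on a variable $D$. We say that $\bU$ is \emph{nearly $\mu$ given $D$} if
\[
\EE\,\mathrm{KL}(P_{\bU|D}\,\|\,\mu)=o(n).
\]

Let $\bp=\bigotimes_{u=1}^N p_u$, where the $p_u$ come from a fixed finite list of sources. We call $\bp$ a \emph{prime product} if the list consists of pairwise nonisomorphic primes. A \emph{wiring} $\tau$ of a prime product consists of a permutation $\pi$ of the slots with $p_{\pi(u)}=p_u$, together with automorphisms $\alpha_u\in\Aut(p_u)$. It acts by
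\[
(\tau\mathbf{x})_u=\alpha_u(x_{\pi(u)}),\qquad (\tau\mathbf{y})_u=\alpha_u(y_{\pi(u)}).
\]
Wirings form a group, and they preserve $\bp$ and Hamming distance. The distance between two wirings is the number of slots $u$ at which their pairs $(\pi(u),\alpha_u)$ differ. It is invariant under multiplication on either side. We write $\tau\approx\tau'$ if its mean is $o(n)$.

The following facts are proved in Appendix~\ref{app:facts}.

\begin{lem}
\label{lem:facts}
In (a)--(c), let $\bU$ be nearly $\mu$ given $D$.
\begin{itemize}
\item[(a)] There is a word $\bU^\circ\approx\bU$ whose law given $D$ is exactly $\mu$. Hence $H(\bU|D)=\EE H(\mu)+o(n)$. For an independent uniform slot $u$, the law of $U_u$ given $(D,u)$ is within $o(1)$ of $\mu_u$ in mean $\ell_1$ distance.
\item[(b)] If $I(V;\bU|D)=o(n)$, then $\bU$ is nearly $\mu$ given $(D,V)$.
\item[(c)] A letterwise function of $\bU$ is nearly the image of $\mu$ given $D$. If $\bU=(\bU_1,\bU_2)$, then $\bU_1$ is nearly $\mu(\cdot|\bU_2)$ given $(D,\bU_2)$.
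\item[(d)] Let $\bX$ and $\bY$ be functions of $\sA$ and $\sB$, respectively. Suppose that $(\bX,\bY)$ is nearly $\bp$ given $D$, and that $I(\sA;\sB|D)=I(\bX;\bY|D)+o(n)$. Given $D$, form the Markov field on a fixed tree $\cT$ whose edges are distributed as $(\sA,\sB)$. Then the words at the nodes are nearly $\bp^{\cT}$ given $D$. The conditional mutual information between any two node variables exceeds that between their words by $o(n)$.
\item[(e)] Let $(\bX,\bY)$ be nearly a prime product. If $I(\bY;D|\bX)$ and $I(\bX;\bY|D)$ are $o(n)$, then $H(\bX|D)=o(n)$.
\item[(f)] Let $\tau,\tau'$ be random wirings, and let $\bX$ be nearly $\bp_X$ given $(\tau,\tau')$. If $\tau\bX\approx\tau'\bX$, then $\tau\approx\tau'$.
\end{itemize}
Parts (e) and (f) also hold with the roles of $\bX$ and $\bY$ exchanged.
\end{lem}

The next theorem says that, up to sublinear side information and sublinear Hamming error, wirings are the only invertible recodings of the separate versions that preserve their joint law. It is proved in Appendix~\ref{app:rigid}.

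\begin{thm}
\label{thm:rigid}
Let $\bp$ be a prime product. Suppose that $(\bX,\bY)$ and $(\bX',\bY')$ are each nearly $\bp$ given $T$, and that $H(\bX'|\bX,T)$ and $H(\bY'|\bY,T)$ are $o(n)$. Then there is a wiring $\tau$, a function of $(T,\bX,\bY,\bX',\bY')$, such that
\[
H(\tau|T)=o(n),\qquad \bX'\approx\tau\bX,\qquad \bY'\approx\tau\bY .
\]
\end{thm}

\subsection{Translations of the Codeword Space}

\begin{defn}
Let $A$ and $B$ take values in an abelian group, and put $Z=B-A$. The variables $\sA=(A,\bX)$ and $\sB=(B,\bY)$ form a \emph{realization} of $\bp$ if $(\bX,\bY)$ is nearly $\bp$ and each of
\begin{equation}
\label{eq:real}
H(\bX|A),\quad H(\bY|B),\quad I(\sA;\sB)-I(\bX;\bY),\quad I(Z;\sA),\quad I(Z;\sB)
\end{equation}
is $o(n)$.
\end{defn}

Form a Markov path with a fixed number $k$ of edges, each distributed as a given realization. The difference along each edge has entropy $H(Z)$. Given all the preceding nodes, it still has entropy $H(Z)-o(n)$. The $k$ differences therefore jointly have $o(n)$ mutual information with the first node, and likewise with the last. Together with Lemma~\ref{lem:facts}(d), this has two consequences.

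First, the ends of a path with $2\ell+1$ edges form a realization of $\bigotimes_u p_u^{[\ell]}$. Second, suppose that $\bp$ is a prime product. Let $k$ be even and let it grow sufficiently slowly with $n$. By (P2), the group element $E$ at the far end of a path from $\sA$ satisfies
\begin{equation}
\label{eq:far}
I(E;\sA)+I(E-A;\sA)+I(E-A;E)=o(n).
\end{equation}

For the next two lemmas, fix a realization of a prime product. Call any pair with its law an \emph{edge}.

\begin{lem}
\label{lem:trans}
Let $(\sA,\sB)$ and $(\sA',\sB')$ be edges with $A'-A=B'-B=T$. Suppose that $I(T;\sA,\sB)$ and $I(T;\sA',\sB')$ are $o(n)$. Then there is a wiring $\tau$ with $H(\tau|T)=o(n)$, $\bX'\approx\tau\bX$, and $\bY'\approx\tau\bY$.
\end{lem}
\begin{IEEEproof}
Both pairs of words are nearly $\bp$ given $T$. Conditioning on $T$ changes $I(\sA;\sB)$ and $I(\bX;\bY)$ by $o(n)$, so
\[
I(\sA;\sB|\bX,T)\le I(\sA;\sB|T)-I(\bX;\bY|T)=o(n).
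\]
The same holds for the primed edge. Given $T$, the variables $\sA$ and $\sA'$ determine each other up to entropy $o(n)$, and so do $\sB$ and $\sB'$. Hence $I(\bX';\bY'|\bX,T)=o(n)$ and $I(\bY';\bX,T|\bX')=o(n)$. Lemma~\ref{lem:facts}(e), with $D=(\bX,T)$, gives $H(\bX'|\bX,T)=o(n)$. Symmetrically $H(\bY'|\bY,T)=o(n)$, and Theorem~\ref{thm:rigid} applies.
\end{IEEEproof}

\begin{lem}
\label{lem:copy}
Let $\Omega$ be a tuple of variables containing $\sA$, and let $D$ be a function of $\Omega$ with $I(D;\sA)=o(n)$. There is a copy $\Omega'$, with the same law and the same value of $D$, such that $T=A'-A$ satisfies
\[
I(T;\Omega)=I(T;\Omega')=o(n).
\]
Moreover, $I(U';\Omega)\le I(U;D)+o(n)$ for every function $U$ of $\Omega$, where $U'$ is its copy.
\end{lem}
\begin{IEEEproof}
Draw $E$ as in \eqref{eq:far}, independently of $\Omega$ given $\sA$. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $(D,E)$. Put $K=E-A$ and $K'=E-A'$, so that $T=K-K'$. Then $I(K;\Omega)=I(K;\sA)=o(n)$, and
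\[
I(K';\Omega,E)=I(K;D,E)\le I(K;E)+I(\sA,E;D)=I(K;E)+I(\sA;D)=o(n).
\]
The sum of these two quantities bounds $I(T;\Omega)$, which equals $I(T;\Omega')$ by symmetry. Finally,
\[
I(U';\Omega)\le I(U;D,E)\le I(U;D)+I(\Omega;E),
\]
and $I(\Omega;E)=I(\sA;E)=o(n)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Achievability}
Assume 3), and let $\Gamma_c$ be the group of component $c$. Then $H(\bar X)=H(\bar Y)$, so $H(X|\bar X)$ and $H(Y|\bar Y)$ have a common value $\eta$. Also
\[
H(Y)=H(C)+\EE\log|\Gamma_C|+\eta,\qquad H(Y|X)=H(\bar Y-\bar X|C)+\eta .
\]
Take $\GG=\GG_0\times\prod_c\Gamma_c^{n_c}\times\GG_1$, where $n_c=\lceil n(\Pr[C=c]+\epsilon)\rceil$ and the groups $\GG_0,\GG_1$ are cyclic of rates $H(C)+\epsilon$ and $\eta+\epsilon$.

Encode either version as follows. Put the index of the typical sequence $C_1^n$ in $\GG_0$. Put the reduced letters of component $c$, in order and padded with zeros, in $\Gamma_c^{n_c}$. Put the index of the document in its conditionally typical set, given the reduced letters, in $\GG_1$. With high probability, the difference of the codewords consists of a zero, typical noise sequences, and an element of $\GG_1$. These patches have rate $H(Y|X)+O(\epsilon)$, which proves 1).

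For 2), adjoin a cyclic factor of size $2^{O(n)}$. It holds zero for a typical document and a distinct nonzero index for each atypical one. The maps become injective, and the entropy of the difference grows by $o(n)$.

\paragraph{From a code to a realization}
Now assume 1) or 2). In the second case, taking products lets us assume that $n\to\infty$. In both cases we obtain codewords with $H(X_1^n|A)+H(Y_1^n|B)=o(n)$ and
\[
H(A),\,H(B)\le nH(X)+o(n),\qquad H(Z)\le nH(Y|X)+o(n).
\]
This is where the converse uses $H(X)=H(Y)$. Any two of $A,B,Z$ determine the third, so any two have joint entropy at least $nH(X,Y)-o(n)$. It follows that the five quantities in \eqref{eq:real} are $o(n)$.

They remain $o(n)$ when conditioned on $C_1^n$, which is a function of each version. Each is then an average of nonnegative terms. We may therefore fix a sequence $c_1^n$, containing every component $\Theta(n)$ times, given which all five are $o(n)$. Merging twins gives a realization of a product of reduced components.

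Next replace each reduced component by its path source of length $2\ell+1$, with $\ell$ large enough to make all of them positive. These sources are reduced by (P1). Split their letters into primes and discard trivial components. If nothing remains, then 3) holds. Otherwise we have a realization of a prime product $\bp$ in which each prime of the list fills $\Theta(n)$ slots.

It suffices to show that each of these primes is additive. Indeed, products of additive sources are additive, and (P3) transfers additivity back to the reduced components.

\paragraph{A short translation}
Take edges $(\sA,\sB)$ and $(\sA,\sB_1)$ that are conditionally independent given $\sA$, and put $Z_1=B_1-A$. Then $I(Z_1;\sA,\sB)=I(Z_1;\sA)=o(n)$. Let $(\tilde\sA,\tilde\sB_1)$ be a conditionally independent copy of $(\sA,\sB_1)$ given $(\sB,Z_1)$. Put $\tilde Z=B-\tilde A$ and $T_0=\tilde A-A=Z-\tilde Z$. We have $I(Z;\sA,\sB_1)=I(Z;\sA)=o(n)$ and
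\[
I(\tilde Z;\sA,\sB_1,\sB)=I(Z;\sB,Z_1)\le I(Z;\sB)+I(Z_1;\sA,\sB)=o(n).
\]
By the chain rule,
\begin{equation}
\label{eq:short}
I(Z,\tilde Z;\sA,\sB_1)=o(n),\qquad I(Z,\tilde Z;\sB)=o(n).
\end{equation}
The edge $(\tilde\sA,\tilde\sB_1)$ is the translate of $(\sA,\sB_1)$ by $T_0$. By \eqref{eq:short} and the symmetry of the copies, Lemma~\ref{lem:trans} gives a wiring $\tau_0$ with $H(\tau_0|T_0)=o(n)$ and $\tilde\bX\approx\tau_0\bX$.

The pair $(\tilde\sA,\sB)$ is also an edge, and
\[
I(\bX;\tilde\bX|\bY)\le I(\bX;\sB|\bY)+I(Z_1;\sA,\sB)=o(n).
\]
Thus $(\bX,\bY,\tilde\bX)$ is nearly the law of a two-edge path for $\bp$. Set
\[
\Omega_0=(\sA,\sB,\tilde\sA,\tau_0),\qquad D_0=(Z,\tilde Z,\tau_0).
\]
By \eqref{eq:short}, $I(D_0;\sA)$ and $I(D_0;\sB)$ are $o(n)$.

\paragraph{Three long translations}
For $r=1,2,3$ in turn, apply Lemma~\ref{lem:copy} to $(\Omega_{r-1},D_{r-1})$, obtaining a copy and a difference $T_r$. The variable $D_{r-1}$ will determine all differences between the codewords in $\Omega_{r-1}$, so the whole copy is a translate by $T_r$. A superscript $r$ marks the step-$r$ copy of an object of $\Omega_0$. For $s<r$, a superscript $sr$ marks the step-$r$ copy of an object with superscript $s$.

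Lemma~\ref{lem:trans} describes the translation by $T_r$ through
\begin{itemize}
\item a wiring $\tau_r$ on the edge $(\sA,\sB)$;
\item a wiring $\tilde\tau_r$ on the edge $(\tilde\sA,\sB)$; and
\item a wiring $\tau_{r,s}$ on the edge $(\sA^s,\sB^s)$, for each $1\le s<r$.
\end{itemize}
Let $W_r$ consist of $T_r$ and these wirings. Since $H(W_r|T_r)=o(n)$,
\begin{equation}
\label{eq:W}
I(W_r;\Omega_{r-1})=o(n).
\end{equation}
Let $\Omega_r$ consist of $\Omega_{r-1}$, its copy, and $W_r$, and put $D_r=(D_{r-1},W_r)$. By \eqref{eq:W}, $I(D_r;\sA)$ and $I(D_r;\sB)$ remain $o(n)$, so the construction can continue. It has the following properties.
\begin{itemize}
\item[(i)] Given $\tau_0$, the pair $(\bX,\bX^r)$ is nearly $\bp_X\otimes\bp_X$ and the pair $(\bY,\bY^r)$ is nearly $\bp_Y\otimes\bp_Y$. Also $\tilde\bX\approx\tau_0\bX$ and $\tilde\bX^r\approx\tau_0\bX^r$.
\item[(ii)] Given $\tau_r$, the triple $(\bX,\bY,\tilde\bX)$ is nearly the two-edge path law. Also
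\[
(\bX^r,\bY^r,\tilde\bX^r)\approx(\tau_r\bX,\tau_r\bY,\tau_r\tilde\bX).
\]
\item[(iii)] $\Tc(W_1,W_2,W_3)=o(n)$, and $\tau_{r,s}\approx\tau_s\tau_r\tau_s^{-1}$ for $1\le s<r$.
\end{itemize}
Property (i) follows from the last claim of Lemma~\ref{lem:copy} and the fact that the copies share $\tau_0$. Property (ii) follows from \eqref{eq:W}, once we note that $\tau_r\bY\approx\bY^r\approx\tilde\tau_r\bY$ gives $\tau_r\approx\tilde\tau_r$ by Lemma~\ref{lem:facts}(f). The first claim of (iii) also follows from \eqref{eq:W}. For the second, the step-$r$ copy shares $\tau_s$, so
\[
\tau_{r,s}\tau_s\bX\approx\tau_{r,s}\bX^s\approx\bX^{sr}\approx\tau_s\bX^r\approx\tau_s\tau_r\bX .
\]
Lemma~\ref{lem:facts}(f) applies because $I(D_3;\bX)=o(n)$.

\paragraph{Passing to one slot}
Fix a prime $q$ of the list. For a wiring $\tau$ and a slot $u$ with $p_u=q$, put $\tau[u]=\alpha_u$ if $\pi(u)=u$, and $\tau[u]=*$ otherwise. Let
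\[
w_r[u]=\bigl(\tau_r[u],\,(\tau_{r,s}[u])_{1\le s<r}\bigr),
\]
which lies in a fixed finite set.

Draw slots $u_1,u_2,\dots$ of type $q$ uniformly and independently of everything else. Let $V_m$ list $u_i,w_1[u_i],w_2[u_i],w_3[u_i]$ for all $i<m$. The chain rule, and the fact that conditioning reduces entropy, give
\[
\sum_{m\le m_0}\Tc\bigl(w_1[u_m],w_2[u_m],w_3[u_m]\,\big|\,V_m,u_m\bigr)\le\Tc(W_1,W_2,W_3).
\]
Choose $m_0=o(n)$ so that the right side is $o(m_0)$, and then choose $m\le m_0$ whose term is $o(1)$. Put $u=u_m$ and $\Theta=(V_m,u)$. The variable $V_m$ carries $O(m)=o(n)$ information about $\Omega_3$, so (i) and (ii) still hold when it is added to the conditioning. In the next paragraph, $o(1)$ denotes a function of $\Theta$ whose norm tends to zero in mean.

\paragraph{Long translations fix many slots}
Let $\nu$ be the law of the ends $(X,\tilde X)$ of a two-edge path for $q$. Put $\mu_*=q_X\otimes q_X$, and for $\alpha\in\Aut(q)$ let $\mu_\alpha$ be the law of $(X,\alpha X)$. The law $\nu$ has full support, so it is not any $\mu_\alpha$. By (P1), it is not $\mu_*$. Hence $\|\mu_b-\nu\|_2^2\ge c_0>0$ for every symbol $b\in\Aut(q)\cup\{*\}$.

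Let $\lambda$ be the law of $\bigl((X_u,\tilde X_u),(X^r_u,\tilde X^r_u)\bigr)$ given $\Theta$. We compute it in two ways, each time replacing the words by the exact product words of Lemma~\ref{lem:facts}(a). With $b=\tau_0[u]$, property (i) gives
\[
\lambda=\EE[\mu_b\otimes\mu_b\,|\,\Theta]+o(1).
\]
By (ii), the first pair has law $\nu+o(1)$, so $\EE[\mu_b|\Theta]=\nu+o(1)$. Property (ii) also shows that the second pair is read from a different slot whenever $\tau_r[u]=*$. Thus
\[
\|\lambda-\nu\otimes\nu\|_1\le 2\Pr[\tau_r[u]\ne *\,|\,\Theta]+o(1).
\]
The diagonal entries of $\lambda-\nu\otimes\nu$ sum to $\EE[\|\mu_b-\nu\|_2^2\,|\,\Theta]+o(1)$. Therefore
\begin{equation}
\label{eq:fix}
\Pr[\tau_r[u]\ne *\,|\,\Theta]\ge c_0/2-o(1).
\end{equation}
Computing the law of $(X_u,X_u^r)$ from (i) and from (ii) in the same way gives
\begin{equation}
\label{eq:mix}
\EE[\mu_{\tau_r[u]}\,|\,\Theta]=q_X\otimes q_X+o(1).
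\end{equation}
The analogue of \eqref{eq:mix} holds on the $Y$ alphabet.

\paragraph{The group}
For each $n$, choose a value of $\Theta$ so that the finitely many errors above tend to zero. Include among them the conditional total correlation and the conditional probabilities that the relations in (iii) fail at slot $u$. Along a subsequence, the conditional law of $(w_1[u],w_2[u],w_3[u])$ converges. Write the limiting variables as $w_r=(a_r,(a_{r,s})_{s<r})$. They are independent, and
\begin{equation}
\label{eq:conj}
a_{r,s}=a_sa_ra_s^{-1}\quad\mbox{almost surely on }\{a_r\ne*,\ a_s\ne*\}.
\end{equation}

Let $S_r$ be the set of automorphisms that $a_r$ takes with positive probability. By \eqref{eq:fix} and \eqref{eq:mix}, the sum $\sum_{\alpha}\Pr[a_r=\alpha]\mu_\alpha$ is a positive multiple of $q_X\otimes q_X$. So any letter is carried to any other by some member of $S_r$, and the same holds on the $Y$ alphabet. The group $\Lambda_r$ generated by $\{\hat\alpha^{-1}\alpha:\alpha,\hat\alpha\in S_r\}$ is therefore transitive on both alphabets.

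Let $s<r$ and $\gamma\in S_r$. Choose $\gamma'$ with $\Pr[a_r=\gamma,\,a_{r,s}=\gamma']>0$. Independence and \eqref{eq:conj} give $\alpha\gamma\alpha^{-1}=\gamma'$ for \emph{every} $\alpha\in S_s$. Thus $\gamma$ commutes with $\Lambda_s$. It follows that elements of any two different groups among $\Lambda_1,\Lambda_2,\Lambda_3$ commute.

An automorphism that commutes with $\Lambda_1$ and fixes one letter fixes that whole alphabet, and so is the identity. The centralizer of $\Lambda_1$ in $\Aut(q)$ thus acts freely on both alphabets. It contains the transitive groups $\Lambda_2$ and $\Lambda_3$, so it equals each of them. Since $\Lambda_2$ commutes with $\Lambda_3$, this group is abelian. It acts regularly on both alphabets, so $q$ is additive. \hfill$\blacksquare$

\section{Further Characterizations}
\label{sec:further}

Because the achievable region is closed, failure of condition 3) costs a rate that does not vanish with the block length.

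\begin{cor}
\label{cor:gap}
Suppose that $H(X)=H(Y)$ and that some reduced component is not additive. Then there is $\gamma>0$, depending only on the source, such that every achievable pair satisfies
\[
\Rs+\Ru\ge H(Y)+H(Y|X)+\gamma .
\]
Moreover, for every $n$ and all injective maps $f,g$ into any abelian group,
\[
H\bigl(g(Y_1^n)-f(X_1^n)\bigr)\ge n\bigl(H(Y|X)+\gamma\bigr).
\]
\end{cor}

The second bound places no limit on storage. It says that if each codeword depends only on the version it represents, then no amount of redundancy removes the loss. The first point of Section~\ref{sec:simple} attains $H(Y|X)$ only because it retains information about the old version.

Additive sources have uniform marginals. Corollary~\ref{cor:gap} therefore applies to every indecomposable reduced source with $H(X)=H(Y)<\log|\mathcal{X}|$, that is, whenever such a source can be compressed at all. The binary case is as follows.

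\begin{cor}
Let $X$ and $Y$ both be Bernoulli$(a)$, with $0<a<1$ and $\Pr[X\ne Y]>0$. Then $(H(Y),H(Y|X))$ is achievable if and only if $a=1/2$ or $X$ and $Y$ are independent.
\end{cor}
\begin{IEEEproof}
If $a=1/2$, the update channel is binary symmetric and the linear code suffices. If $X$ and $Y$ are independent, the reduced source is trivial. In every other case the source is indecomposable, reduced, and nonuniform.
\end{IEEEproof}

There is also a purely combinatorial consequence. The $n$th power of a bipartite graph on $\mathcal{X}\cup\mathcal{Y}$ joins $x_1^n$ to $y_1^n$ when every $x_iy_i$ is an edge. A bipartite Cayley graph of an abelian group has a copy of the group on each side, and joins $x$ to $y$ when $y-x$ lies in a fixed set.

\begin{cor}
\label{cor:graph}
Consider a finite connected $d$-regular bipartite graph in which no two vertices have the same neighbors. If it is not a bipartite Cayley graph of an abelian group, then there is $d'>d$ with the following property. Every injective labeling of its $n$th power by elements of an abelian group has at least $(d')^n$ distinct sums along edges.
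\end{cor}
\begin{IEEEproof}
A uniformly random edge is an indecomposable reduced source with $H(X)=H(Y)$ and $H(Y|X)=\log d$. It is not additive. Negate the labels on one side and apply Corollary~\ref{cor:gap}.
\end{IEEEproof}

\section{Connections}
\label{sec:conn}

\subsection{Relation to Common Information and Structured Codes}

G\'acs and K\"orner \cite{GK} showed that block coding cannot create a common part at positive rate when single letters have none. This is the obstruction to fixed reuse in \cite{VKG}. Theorem~\ref{thm:main} is a statement of the same kind for group structure, and it gives the obstruction for the more capable additive device. The companion model in \cite{Pal} charges for the edit distance between codewords, rather than for the information in their difference.

In the K\"orner--Marton problem and its refinements \cite{KM,AH,TW}, a letterwise sum is prescribed and must be decoded. Here no function is prescribed. The group, the labels, and hence the difference may depend arbitrarily on whole blocks. The least number of distinct sums along the edges of a graph is studied in \cite{ABZZ} for graphs of bounded degree. Corollary~\ref{cor:graph} concerns the same quantity for graph powers.

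\subsection{Relation to Isomorphism and Simulation of Sources}

Marton studied isomorphisms of memoryless correlated sources under stationary codes, including their structure \cite{Mar81,Mar83}. Matveev and Portegies \cite{MP} developed the equivalence of sources up to sublinear entropy. For the doubly symmetric binary source, Berg, Shayevitz, Kim, and Wang \cite{BSKW} showed that local maps reproducing the source accurately enough are close to signed coordinate permutations. Theorem~\ref{thm:rigid} is a statement of this last kind for products of arbitrary primes. It must tolerate divergence $o(n)$, so the recoding may be meaningful only on a set of probability $2^{-o(n)}$. We overcome this by conditioning on a distant node of a Markov tree, which restores an exact product law.

Several steps use established ideas. The passage from singular functions to low degree, and then to dependence on few coordinates, comes from work on secure non-interactive simulation \cite{KMN,Agarwal,Bhushan}. Lemma~\ref{lem:junta} is a form of the Kindler--Safra theorem \cite{KS,Bhushan}, for which Filmus gave a short proof \cite{Filmus}; we include a proof of the form we need. Revealing a few random letters to remove dependence is the pinning method \cite{Montanari,RT}. Conditionally independent copies are used as in \cite{ZY} and in the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}. The second half of Lemma~\ref{lem:factor} is a weighted analogue of the refinement theorems for products of relational structures \cite{McK}.

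\section{Discussions and Closing Remarks}
\label{sec:close}

The informal claim in \cite{VKG}, that an optimally compressed difference forces the receiver to decode, can now be made exact for devices that add. Among sources whose versions have equal entropy, the exceptions are precisely those with additive reduced components. For all the others, compression and ease of updating conflict at every block length and over every abelian group.

Three questions remain. The proof uses compactness and gives no value for $\gamma$, so the full rate region is not determined. The assumption $H(X)=H(Y)$ cannot simply be dropped: if $Y$ is a nonuniform $X$ plus independent noise over a finite field, linear codes attain $(H(Y),H(Y|X))$ although the source is not additive in our sense. Finally, devices that move symbols, or that apply noncommuting operations, are outside the model.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:facts}}
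\label{app:facts}

Marton's inequality \cite{Mar86} couples any law $P$ with a product law $\mu$ on $N$ slots at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(P\|\mu)/2}$, with the divergence in nats. Applying it for each value of $D$ proves (a). Parts (b) and (c) follow from the chain rule and data processing for divergence.

For (d), condition everything on $D$, and let $\kappa=\bp/(\bp_X\bp_Y)$. The law $\bp^{\cT}$ is the product of its node marginals and one factor $\kappa$ per edge. Every single node has divergence $o(n)$. The divergence of the words from $\bp^{\cT}$ therefore equals
\[
\Tc(\mbox{words})-\sum_{\mathrm{edges}}\EE\log\kappa(\bX,\bY)+o(n).
\]
For a single edge this formula gives $\EE\log\kappa=I(\bX;\bY)+o(n)=I(\sA;\sB)+o(n)$. The total correlation of the node variables is exactly $\sum_{\mathrm{edges}}I(\sA;\sB)$. So the divergence equals $\Tc(\mbox{words})-\Tc(\mbox{nodes})+o(n)$. It is nonnegative, while $\Tc(\mbox{words})\le\Tc(\mbox{nodes})$. Hence both the divergence and this difference are $o(n)$. A total correlation is a sum of mutual informations beginning with that of any chosen pair, and each term decreases on passing to the words. This gives the last claim.

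For (e), parts (a)--(c) give $\bY^\circ\approx\bY$ whose law given $(\bX,D)$ is exactly $\bp(\cdot|\bX)$. Then
\[
\sum_u I(X_u;Y_u^\circ|D,X_1^{u-1})\le I(\bX;\bY^\circ|D)=o(n).
\]
A channel with distinct rows has zero mutual information only for a deterministic input. By compactness, for every $\epsilon>0$ there is $C_\epsilon$ such that the input entropy is at most $\epsilon$ plus $C_\epsilon$ times the mutual information. Summing over $u$ gives $H(\bX|D)\le\epsilon N+o(n)$.

For (f), replace $\bX$ by $\bX^\circ$. At a slot where the wirings differ, they either read independent letters or apply different permutations to one letter. In both cases the outputs differ with probability bounded away from zero.

\section{Proof of Theorem~\ref{thm:rigid}}
\label{app:rigid}

We first treat a single output letter, exactly in Lemma~\ref{lem:factor} and approximately in Lemma~\ref{lem:local}. For a prime $q$, put $\kappa_q=q/(q_Xq_Y)$. For a node $v$ of a tree and a set $L$ of other nodes, $q_{v|L}$ denotes the corresponding conditional law under $q^{\cT}$.

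\begin{lem}
\label{lem:factor}
Let $(X,Y)$ have law $p_J=\bigotimes_{u\in J}p_u$, a product of primes whose two alphabets have size at most $k$. Let $F$ and $G$ map these alphabets to those of a prime $q$. Suppose that, for $0\le l\le k$ and $Y^{(1)},\dots,Y^{(l)}$ drawn independently from $p_J(\cdot|X)$,
\begin{equation}
\label{eq:star}
\Pr[F(X)=a\,|\,Y^{(1)},\dots,Y^{(l)}]\ \propto\ q_X(a)\prod_{i=1}^l\kappa_q\bigl(a,G(Y^{(i)})\bigr)
\end{equation}
as a function of $a$. Suppose the same with the two sides exchanged. Then, for some $u\in J$, the pair $(F,G)$ is an isomorphism from $p_u$ to $q$ applied to slot $u$.
\end{lem}
\begin{IEEEproof}
We first split off $q$ as a factor. Let $\kappa$ be the ratio of $p_J$ to the product of its marginals, and put
\[
\omega(x,y)=\frac{\kappa(x,y)}{\kappa_q(F(x),G(y))},\qquad X''=\omega(X,\cdot),\qquad Y''=\omega(\cdot,Y).
\]
The case $l=0$ says that $F(X)$ has law $q_X$. By Bayes' rule, \eqref{eq:star} then says that $\EE[\prod_i\omega(X,y_i)\,|\,F(X)=a]$ does not depend on $a$, for any $y_1,\dots,y_l$. These are the mixed moments of the vector $X''$ up to order $k$. That vector takes at most $k$ values, so the moments determine its law by polynomial interpolation. Hence $X''$ is independent of $F(X)$. Likewise $Y''$ is independent of $G(Y)$.

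The number $\omega(x,y)$ depends only on $(x'',y'')$. Since $p_J$ is reduced, $x\mapsto(F(x),x'')$ is injective. By independence it is onto the product of the two ranges. The same holds for $y$. Both marginals and $\kappa$ now factor, so $p_J$ is the product of $q$, carried by $(F(X),G(Y))$, and a source $(X'',Y'')$.

It remains to compare the two factorizations. In $L^2$ of the $Y$ marginal, define
\[
\zeta(x)=\log\kappa(x,\cdot)-\EE\log\kappa(x,Y).
\]
Under either factorization, $\zeta(x)$ is the sum of the corresponding vectors for the factors. Each summand determines its letter, because the factors are reduced. The orthogonal projections $Q_u=\EE[\,\cdot\,|Y_u]$ and $Q=\EE[\,\cdot\,|G(Y)]$ each select one summand. Hence they preserve the finite set $\Delta=\{\zeta(x)-\zeta(\hat x)\}$.

Restrict these operators to the span of $\Delta$. The positive semidefinite contraction $QQ_uQ$ has only finitely many distinct powers there, so it is a projection. For $O=Q_uQ-QQ_uQ$ we get $O^*O=QQ_uQ-(QQ_uQ)^2=0$. Thus $Q_uQ$ is self-adjoint, and $Q$ commutes with $Q_u$.

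Fix a letter $x^\circ$ and put
\[
\xi_1=QQ_u\bigl(\zeta(X)-\zeta(x^\circ)\bigr),\qquad \xi_2=(1-Q)Q_u\bigl(\zeta(X)-\zeta(x^\circ)\bigr).
\]
The pair $(\xi_1,\xi_2)$ and the letter $X_u$ determine each other. By commutation, $\xi_1$ is a function of $F(X)$ and $\xi_2$ is a function of $X''$. Split $Y_u$ into $(\eta_1,\eta_2)$ in the same way. Then $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ are independent. Since $p_u$ is prime, one of these pairs is constant.

So each slot is determined either by $(F(X),G(Y))$ or by $(X'',Y'')$, separately on each side. Let $J_1$ be the set of slots of the first kind. The word $X_{J\setminus J_1}$ is independent of $(F(X),X_{J_1})$, so $H(F(X)|X_{J_1})=H(F(X)|X)=0$. The same holds for $G(Y)$. Thus $(F,G)$ is an isomorphism from $p_{J_1}$ to $q$, and $|J_1|=1$ because $q$ is prime.
\end{IEEEproof}

A real function on a product space has the orthogonal Efron--Stein decomposition $f=\sum_Sf_S$ \cite[Ch.~8]{OD}. Write $f^{>d}=\sum_{|S|>d}f_S$.

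\begin{lem}
\label{lem:junta}
Given $d,\lambda,b$, there are $t$ and $C'$ with the following property. Let $f$ be defined on a finite product space whose factors have all atoms of probability at least $\lambda$. Suppose that $|f|\le b$, that distinct values of $f$ differ by at least $1$, and that $\|f^{>d}\|_2\le\epsilon$. Then $f$ is within $C'\epsilon$ in $L^2$ of a function of at most $t$ coordinates.
\end{lem}
\begin{IEEEproof}
Hypercontractivity \cite[Ch.~10]{OD} gives $K=K(d,\lambda)$ such that $\EE g^4\le K(\EE g^2)^2$ for every $g$ of degree at most $d$ on such a space. Let $h=f-f^{>d}$. For a set $R$ of coordinates, put $w(R)=\sum_{S\cap R\ne\emptyset}\|h_S\|_2^2$.

Let $g$ and $g_0$ be the changes in $h$ and $f$ when the coordinates in $R$ are resampled. Then $g$ has degree at most $d$, $\EE g^2=2w(R)$, and $\EE(g-g_0)^2\le4\epsilon^2$. Since $g_0=0$ or $|g_0|\ge1$, we have $g^2\le(g-g_0)^2+4g^4$ pointwise. Therefore
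\[
2w(R)\le4\epsilon^2+16Kw(R)^2 .
\]
So $w(R)\le1/(16K)$ implies $w(R)\le4\epsilon^2$.

The function $w$ is subadditive, and $\sum_iw(\{i\})\le db^2$. The set $J=\{i:w(\{i\})>1/(32K)\}$ has size at most $t=\lceil32Kdb^2\rceil$. Divide its complement greedily into at most $t+1$ sets, each with $\sum_iw(\{i\})\le1/(16K)$. It follows that $w(J^c)\le4(t+1)\epsilon^2$, so $\sum_{S\subseteq J}h_S$ is the required function.
\end{IEEEproof}

Let $\cT_k$ consist of an edge $v_0w_0$, with $v_0$ of $X$-type, and $k$ leaves attached to each end.

\begin{lem}
\label{lem:local}
For a fixed list of primes there is $k$ such that, for each $\delta>0$, some $\epsilon>0$ has the following property. Let $(\bU_v)_{v\in\cT_k}$ be words of any length with independent slots, where slot $u$ has a law within $\epsilon$ of $p_u^{\cT_k}$ in $\ell_1$. Let $q$ be in the list, and let $F_v=F_v(\bU_v)$ be letters of $q$ of the type of $v$. Suppose that
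\begin{equation}
\label{eq:local}
\EE\bigl\|\Pr[F_v=\cdot\,|\,\bU_L]-q_{v|L}(\cdot|F_L)\bigr\|_1\le\epsilon
\end{equation}
for every node $v$ and every set $L$ of other nodes. Then there are a slot $u$ with $p_u=q$ and an automorphism $\alpha$ such that $(F_{v_0},F_{w_0})=\alpha(U_{v_0,u},U_{w_0,u})$ with probability at least $1-\delta$.
\end{lem}
\begin{IEEEproof}
Consider any $k$ and any sequence of instances with $\epsilon\to0$. We may assume that $q$ is fixed. By positivity, the maximal correlation across an edge in any slot is eventually at most some $s<1$ depending only on the list. Conditional expectation across an edge is a tensor product over the slots. It therefore maps the Efron--Stein component indexed by $S$ to one indexed by $S$, and contracts it by $s^{|S|}$.

Let $\varphi,\psi$ be singular functions of $q$ with singular value $\sigma>0$, so that $\EE[\psi(Y)|X]=\sigma\varphi(X)$ and $\EE[\varphi(X)|Y]=\sigma\psi(Y)$. Choose $d$ with $s^d\le\sigma/2$ for all such $\sigma$ arising from the list. Take an edge $vw$ with $v$ of $X$-type. Applying \eqref{eq:local} in both directions gives
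\[
\|\varphi(F_v)^{>d}\|_2\le\tfrac12\|\psi(F_w)^{>d}\|_2+o(1),\qquad
\|\psi(F_w)^{>d}\|_2\le\tfrac12\|\varphi(F_v)^{>d}\|_2+o(1).
\]
So both norms tend to zero. Since $q$ is reduced, some fixed linear combination of the functions $\varphi$ is injective, and likewise for $\psi$. By Lemma~\ref{lem:junta} and rounding, each $F_v$ agrees with probability $1-o(1)$ with a function of at most $t$ slots. The number $t$ depends on the list but not on $k$. Fix $k=a^{2t}$, where $a$ is the largest alphabet size in the list.

Suppose now that the lemma fails for some $\delta$, and take a sequence of counterexamples. Only boundedly many slots are involved in the approximating functions. After renaming slots and passing to a subsequence, these functions and the types of their slots are fixed. The other slots are independent of these, so in the limit the functions satisfy \eqref{eq:local} with $\epsilon=0$ under the exact tree law.

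For each neighbor $w$ of $v_0$, the letter $F_w$ is identified by the law of $F_{v_0}$ given $\bU_w$, because $q$ is reduced. So all $Y$-type nodes use the same function $G$. Similarly all $X$-type nodes use the same function $F$. Together, $F$ and $G$ depend on at most $2t$ slots. Taking $v$ to be a central node and $L$ a set of its leaves gives \eqref{eq:star}. By Lemma~\ref{lem:factor}, $(F,G)$ reads a single slot through an isomorphism. This contradicts the choice of the sequence.
\end{IEEEproof}

We now prove Theorem~\ref{thm:rigid}. By Lemma~\ref{lem:facts}(a), $H(\bX|T)=H(\bX'|T)+o(n)$. So $H(\bX|\bX',T)=o(n)$ as well, and similarly for $\bY$. Fix a small $\delta>0$, and take $k$ and $\epsilon\le\delta$ from Lemma~\ref{lem:local}.

\paragraph{An exact product law}
Extend $\cT_k$ to a tree $\cT$ by a path from $v_0$ to a root $\rho$. By (P2) and positivity, a fixed path length can be chosen so that the following hold for every prime $q$ of the list.
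\begin{itemize}
\item Conditioning on any root letter changes the law on $\cT_k$, and each conditional law $q_{v|L}$ within $\cT_k$, by at most $\epsilon/2$ in $\ell_1$.
\item The letters at $\rho$ and $v_0$ have mutual information at most $\delta$.
\end{itemize}
Given $T$, form the Markov field $(\bU_v,\bU'_v)_{v\in\cT}$ whose edges are distributed as $((\bX,\bX'),(\bY,\bY'))$. By Lemma~\ref{lem:facts}(d), the unprimed words are nearly $\bp^{\cT}$ given $T$, and so are the primed words.

By Lemma~\ref{lem:facts}(a)--(c), there are words $\bU_v^\circ\approx\bU_v$, for $v\in\cT_k$, whose joint law given $(T,\bU_\rho,\bU'_\rho)$ is exactly $\bp^{\cT}(\cdot|\bU_\rho)$. Given $T$, the words $\bU_v^\circ$ and $\bU'_v$ determine each other up to entropy $o(n)$.

\paragraph{Reading the primed letters}
Draw independent uniform slots $j_1,j_2,\dots$, and let $V_m=(j_i,U'_{\rho,j_i})_{i<m}$. By the chain rule,
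\[
\sum_{m\le m_0}\ \sum_{v\in\cT_k} I\bigl(U'_{\rho,j_m};\bU'_v\,\big|\,T,\bU_v^\circ,V_m,j_m\bigr)\le\sum_{v\in\cT_k}H(\bU'_v|T,\bU^\circ_v)=o(n).
\]
Hence the inner sum is $o(1)$ for some $m=o(n)$. Put $V=V_m$, $j=j_m$, and $q=p_j$.

The word $\bU'_\rho$ is nearly $\bp^{\cT}(\cdot|\bU'_v)$ given $(T,\bU'_v)$. Adding $(\bU_v^\circ,V)$ to the conditioning costs $o(n)$. So the law of $U'_{\rho,j}$ given $(T,\bU'_v,\bU^\circ_v,V,j)$ is within $o(1)$ of $q_{\rho|v}(\cdot|U'_{v,j})$ in mean. By the choice of $m$ and Pinsker's inequality, the same is true of its law given only $(T,\bU_v^\circ,V,j)$.

Let $F_v$ be the letter $a$ for which $q_{\rho|v}(\cdot|a)$ is nearest to this last law. The candidate laws are distinct by (P1), and they do not depend on $n$. Therefore
\begin{equation}
\label{eq:read}
\Pr[F_v\ne U'_{v,j}]=o(1).
\end{equation}
Put $W=(T,\bU_\rho,\bU'_\rho,V)$. Given $(W,j)$, each $F_v$ is a function of $\bU_v^\circ$ alone, and the words $\bU^\circ$ have a law of the kind required in Lemma~\ref{lem:local}.

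\paragraph{Applying the local lemma}
Let $v\in\cT_k$ and $L\subseteq\cT_k\setminus\{v\}$. The word $\bU'_v$ is nearly $\bp^{\cT}(\cdot|\bU'_L,\bU'_\rho)$ given $(T,\bU'_L,\bU'_\rho)$. Adding $(\bU_\rho,V,\bU_L^\circ)$ costs $o(n)$. Apply Lemma~\ref{lem:facts}(a) at slot $j$, substitute using \eqref{eq:read}, and average over $\bU'_L$. This gives
\[
\EE\bigl\|\Pr[F_v=\cdot\,|\,W,j,\bU^\circ_L]-q_{v|L,\rho}(\cdot|F_L,U'_{\rho,j})\bigr\|_1=o(1).
\]
By Markov's inequality and the choice of the path, \eqref{eq:local} holds given $(W,j)$ with probability $1-o(1)$.

Where it holds, Lemma~\ref{lem:local} supplies a slot $\pi(j)$ and an automorphism $\alpha_j$. Elsewhere take $\pi(j)=j$ and the identity. These choices define a map $\hat\tau$ on words, which is a function of $W$. For $v=v_0$ and $v=w_0$, the expected Hamming distance between $\hat\tau\bU_v^\circ$ and $\bU'_v$ is at most $\delta N+o(n)$.

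\paragraph{Making a permutation}
Let $N_0$ be the number of slots outside the image of $\pi$. Given any value of $W$, each letter of $\bU^\circ_{v_0}$ has entropy at least a constant $c_1>0$ depending only on the list. The word $\hat\tau\bU^\circ_{v_0}$ ignores $N_0$ of these independent letters, so
\[
H(\hat\tau\bU^\circ_{v_0}|W)\le H(\bp_X)-c_1\EE N_0 .
\]
On the other hand, $H(\bU'_{v_0}|W)\ge H(\bp_X)-\delta N-o(n)$. Fano's inequality gives $\EE N_0\le\delta'N+o(n)$, where $\delta'\to0$ as $\delta\to0$.

Since $\pi$ preserves the type of each slot, changing $N_0$ of its values turns $\hat\tau$ into a wiring $\tau$. Wirings preserve Hamming distance, so $\tau\bU_v\approx\tau\bU_v^\circ$. Thus, for $v=v_0$ and $v=w_0$, the expected distance between $\tau\bU_v$ and $\bU'_v$ is at most $(\delta+\delta')N+o(n)$.

\paragraph{Reducing the entropy}
Identify the central edge with $\Omega=(\bX,\bX',\bY,\bY')$. The wiring depends only on $T$, the root words, and independently drawn slots. Hence
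\[
I:=I(\tau;\Omega|T)\le I(\bU_\rho,\bU'_\rho;\bU_{v_0},\bU'_{v_0}|T)\le\delta N+o(n).
\]
We use the strong functional representation lemma \cite{LEG} in its conditional form. It gives a variable $R$, independent of $(T,\Omega)$, such that $\tau$ is a function of $(T,\Omega,R)$ and
\[
H(\tau|T,R)\le I+\log(I+1)+4 .
\]
Fix a value of $R$ at which the sum of this entropy and the two expected distances is at most its mean. That sum is $O(\delta+\delta')N+o(n)$. Letting $\delta\to0$ sufficiently slowly with $n$ completes the proof. \hfill$\blacksquare$

\end{appendices}

\end{document}
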